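\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Distributed semi-definite programming with diagonal constraints in $\widetilde O(\varepsilon^{-3/4})$ communication rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang, Zeng, Sun and Chen proposed distributed algorithms for semi-definite programs with $n$ diagonal constraints. Their agents exchange vectors of length about $\sqrt{2n}$. Their guarantees are asymptotic, and the argument for global optimality needs a generic cost matrix. This paper gives a distributed algorithm that, for every cost matrix and every network, reaches normalized error $\eps$ in $\tO(\eps^{-3/4})$ rounds of neighbor-to-neighbor communication. The vectors exchanged have length polynomial in $1/\eps$ and $\log n$, and the output has rank $O(1/\eps)$. With restarts, the iterates converge almost surely to the optimal set, with expected error $\tO(t^{-4/3})$ after $t$ rounds. The guarantee extends to asynchronous networks. The main tool is a regret bound for products of resolvents raised to complex powers, which replace matrix exponentials and never have to be recomputed. We also show that $\Theta(\eps^{-1/2}\log n)$ rounds are necessary and sufficient when messages may be arbitrarily long.
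\end{abstract}

\begin{IEEEkeywords}
Semi-definite programming, diagonal constraints, distributed optimization, round complexity, acceleration, multivariate trace inequalities.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{inimizing} a linear function $\langle M,X\rangle$ over positive semi-definite matrices with unit diagonal is among the most widely used semi-definite programs (SDPs). It contains the Goemans--Williamson relaxation of MAXCUT \cite{GW}, as well as relaxations of synchronization and community detection. When $M$ is spread over a network, each exchange between neighbors costs at least one link latency. The number of communication rounds is then a basic measure of efficiency.

One approach writes $X=V'V$ with $V\in\R^{p\times n}$ \cite{BM}. Wang, Chang and Kolter \cite{WCK} analyzed coordinate descent on this factorization. Jiang, Zeng, Sun and Chen \cite{JZSC} distributed it over agents that hold overlapping blocks of $M$. Their main theorem asserts that, for $p>\sqrt{2n}$, the synchronous algorithm converges almost surely to a global optimum. For the asynchronous algorithm they obtain critical points. Neither result has a rate. The first rests on the absence of spurious local minima, which holds for almost every $M$ \cite{BVB} but fails for some $M$ at every rank $2\le p\le n/2$ \cite{OSV}. Recent guarantees of this type assume a generic cost \cite{LLGY} or a cost of small rank-width \cite{Wu}. The non-asymptotic bounds of \cite{MMMO,EOPV} involve a number of steps that grows polynomially with $n$.

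Convex first-order methods apply to every $M$, but they make many successive multiplications by $M$, and each of these is a round. At accuracy $\eps$, the count is $\tO(\eps^{-5/2})$ for the Arora--Kale method \cite{AK} with Chebyshev polynomials. It is $\tO(\eps^{-7/2})$ for the method of Lee and Padmanabhan \cite{LP}, and $\tO(\eps^{-5/2})$ for the methods of \cite{CDST,YTFUC} in their own normalizations. Smoothing and extragradient methods \cite{Nes07,JT} need only $\tO(\eps^{-1})$ matrix exponentials. Each exponential is a polynomial of degree $\tO(\eps^{-1/2})$ in a new matrix, so they lead to $\tO(\eps^{-3/2})$ rounds. We know of no smaller published bound for short messages.

The contributions are the following.
\begin{itemize}
\item For every cost matrix and every network, we reach accuracy $\eps$ in $\tO(\eps^{-3/4})$ rounds (Theorem \ref{th:syn}). Compared with \cite{JZSC}, almost sure global convergence now holds without genericity or sign conditions, and it comes with the rate $\tO(t^{-4/3})$. At fixed accuracy, the vectors exchanged have length polylogarithmic in $n$.
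\item The same algorithm, driven by message arrivals, converges to global optima under arbitrary finite delays. None of its parameters depends on the delays (Theorem \ref{th:asyn}).
\item Every algorithm needs $\Omega(\eps^{-1/2}\log n)$ rounds, already for unweighted MAXCUT. This is tight for unrestricted messages (Theorem \ref{th:low}).
\end{itemize}

The exponent $3/4$ arises as follows. An accelerated outer loop has $\tO(\eps^{-1/2})$ iterations. In place of the exponential of the sum of all past dual slack matrices, we keep a product with one factor per iteration. Only the newest factor has to be applied, and this takes $\tO(\eps^{-1/4})$ rounds. One product of non-commuting factors does not control the sum of their logarithms. A family of such products with complex exponents does.

This last fact is the multivariate Golden--Thompson inequality of Sutter, Berta and Tomamichel \cite{SBT}, and Lemma \ref{lem:GT} is a version of it with finitely many exponents. We also borrow the square-root form of the SDP \cite{Nes11,PGS}, the view of acceleration as a game between two learners \cite{WA}, the fixed-share device \cite{HW}, the use of one independent sketch per adaptive query \cite{BJWY}, and Gaussian rank reduction \cite{BOV}. What is new is the use of complex products as an online algorithm, together with an implicit step that these products themselves keep strongly convex.

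Section \ref{sec:not} fixes notation. Section \ref{sec:alg} gives the model, the algorithms and the theorems. Section \ref{sec:proof} contains the proofs, and Section \ref{sec:con} concludes.

\section{Mathematical Notations}\label{sec:not}
The transpose of $U$ is $U'$ and its $j$th row is $U_j$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The semi-definite order is $\preceq$, and $\iu$ is the imaginary unit. Functions of symmetric matrices are defined spectrally, and an empty product of matrices is $I$. The letter $W$ always denotes a diagonal matrix with positive diagonal entries $w_j$. Constants in $O(\cdot)$ are absolute. The notation $\tO(\cdot)$ also hides powers of $\log(\bar n/\eps)$, or of $\log(\bar nt)$, where $\bar n$ is defined below. As in \cite{JZSC}, arithmetic is exact.

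\section{Problem Description and Distributed Algorithm Design}\label{sec:alg}
\subsection{Problem description and transformation}
We use the setting of \cite{JZSC}. Agent $i$ \emph{holds} the indices in a set $J_i$, and these sets cover $\{1,\dots,n\}$, $n\ge2$. The agent knows a symmetric matrix $M^i$ supported on $J_i\times J_i$. Two agents are neighbors if their sets intersect. With $M=\sum_iM^i$, the problem is
\begin{equation}\label{sdp}
f^*=\min\{\langle M,X\rangle:\ X\succeq0,\ X_{jj}=1\text{ for all }j\}.
\end{equation}
An output consists of a unit vector $v_j$ for each $j$, known to the holders of $j$. Its value is $f(V)=\langle M,V'V\rangle$, where $V=[v_1,\dots,v_n]$.

In a \emph{round}, every agent sends one message to each neighbor. The \emph{width} is the largest number of reals sent per shared index in one message. The algorithms of \cite{JZSC} have width $p>\sqrt{2n}$. Throughout, the $j$th entry of a vector $x\in\R^n$ is stored by all holders of $j$. Forming $Mx$ then takes one round of width one, since agent $i$ computes $M^ix$ and the holders of $j$ add up the $j$th entries.

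\begin{assumption}\label{as}
The holders of $j$ know a number $d_j>0$ such that $D=\diag(d_1,\dots,d_n)$ satisfies $-D\preceq M\preceq D$. All agents know a number $\bar n\ge\Delta/\min_jd_j$, where $\Delta=\sum_jd_j$.
\end{assumption}

\begin{remark}
The assumption only fixes the scale of the error. For any $M$, one round yields the valid choice $d_j=\sum_i\sum_l|M^i_{jl}|$, and indices with $d_j=0$ can be dropped. If the local pieces do not cancel, then $\Delta=\sum_{j,l}|M_{jl}|$, which is the scale used in \cite{LP}. For MAXCUT, an error $\eps\Delta$ is a relative error of at most $\eps$ in the relaxed cut value. For unweighted graphs one may take $\bar n=n^2$. If $\Delta$ is known, replacing $d_j$ by $d_j+\Delta/n$ doubles $\Delta$ and allows $\bar n=2n$. Always $\bar n\ge n$.
\end{remark}

Fix $\eps\in(0,1/2]$. Let $C=D^{-1/2}MD^{-1/2}$, so that $\|C\|\le1$. Let $q$ be the least even integer with $2^{-q}\le\eps/16$, and put
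\[
Q=\tfrac12\sum_{r=0}^{q-1}(C/2)^r=(2I-C)^{-1}\big(I-(C/2)^q\big).
\]
Multiplication by $Q$ takes fewer than $q$ rounds. Comparing eigenvalues gives
\begin{equation}\label{Q}
\tfrac14I\preceq Q\preceq I,\qquad 0\preceq Q^{-1}-(2I-C)\preceq\tfrac{\eps}{4}I.
\end{equation}
The algorithm maximizes the concave function
\[
P(X)=2\sum_j\sqrt{d_jX_{jj}}-\langle Q,X\rangle
\]
over all $X\succeq0$. By Lemma \ref{lem:tr} below, normalizing the rows of a factor of a near-maximizer gives a near-optimal solution of \eqref{sdp}.

\subsection{Distributed synchronous optimization algorithm}
\emph{Parameters.} Let $L=\lceil c_0\ln(\bar n/\eps)\rceil$, where $c_0$ is an absolute constant. The outer loop uses
\[
\eta=\frac{\sqrt\eps}{320L},\qquad A_k=(1-\eta)^{-k},\qquad a_k=\eta A_k,\qquad T=\min\{k:A_k\ge200L/\eps\}.
\]
Thus $\eps^{-1/2}\le T=O(L^2\eps^{-1/2})$, and $a_k\le2/\sqrt\eps$ for $k\le T$. The inner loop uses
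\[
\ell=1+\frac2{\sqrt\eps},\qquad\theta=\frac1{\sqrt{2\ell}},\qquad\delta=\frac1{3200\,T\ell^{3/2}},\qquad S=\Big\lceil\frac2\theta\ln\frac1\delta\Big\rceil.
\]
The batch size and the output rank are
\[
b=\big\lceil8\delta^{-2}\ln\big(16\bar nT(S+1)/\eps\big)\big\rceil,\qquad p=\lceil32/\eps\rceil.
\]
The complex exponents are
\[
z_\nu=1+\iu L\cos\frac{(2\nu-1)\pi}{2N},\qquad\nu=1,\dots,N,\qquad N=8TL(L+1).
\]
Put $\Gamma=31\sqrt{\bar nLNT}$ and $\tau=1/(100T\Gamma)$. The numbers $\ell,T,N,\Gamma$ are bounded by a fixed polynomial in $L$ and $\bar n/\eps$. We can therefore fix $c_0$ so large that
\begin{equation}\label{L}
L\ge\max\{\ln\ell,\ \ln(TL),\ \ln(10N\Gamma)+\pi\}.
\end{equation}
Finally, let $g_\nu$ be polynomials of degree $O(L\sqrt\ell)$ such that
\begin{equation}\label{poly}
|g_\nu(\lambda)-(1+\lambda)^{-z_\nu}|\le\tau\qquad\text{for }-\tfrac12\le\lambda\le\ell-1.
\end{equation}
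Lemma \ref{lem:poly} shows that truncated Chebyshev series have this property.

\emph{Probes and queries.} The agents start with an ordered list of $T((S+1)b+p)$ \emph{probes}. A probe consists of registers $\psi_1,\dots,\psi_N\in\mathbb C^n$ and a few working registers in $\R^n$. All probes undergo the same linear operations in parallel, and each has its own independent Gaussian noise. The noise at index $j$ is drawn by one holder of $j$ and sent to the others.

To \emph{query} a real register $u$, the agents take the next $b$ probes, with copies $u^{(1)},\dots,u^{(b)}$ of this register. They compute
\[
\sigma_j(u)=\frac1b\sum_{r=1}^b\big(u^{(r)}_j\big)^2,\qquad j=1,\dots,n,
\]
and then discard these $b$ probes. A query needs no communication. Given $W_{k-1}$ and a vector $\sigma\ge0$, let $\mathcal W_k(\sigma)$ be the diagonal matrix with entries
\begin{equation}\label{W}
\mathcal W_k(\sigma)_{jj}=\big((1-\eta)w_{k-1,j}^{-2}+\eta\sigma_j/d_j\big)^{-1/2}.
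\end{equation}

\begin{algorithm}[ht]
\caption{Synchronous algorithm (register updates apply to all remaining probes)}\label{alg}
\begin{algorithmic}[1]
\State Set $W_0=I/4$ and $\psi_\nu=0$ for all $\nu$. Draw $Y\in\R^{n\times p}$ with independent $\mathcal N(0,16D)$ columns.
\For{$k=1,\dots,T$}
\State $\psi_\nu\gets\psi_\nu+(NT)^{-1/2}D^{1/2}(\xi+\iu\tilde\xi)$ for all $\nu$, with new independent $\xi,\tilde\xi\sim\mathcal N(0,I)$ each time.
\State $\phi\gets\operatorname{Re}\sum_\nu\psi_\nu$, \quad $u^0\gets0$, \quad $u^{-1}\gets0$.
\For{$r=0,\dots,S-1$}
\State $\hat u^r\gets u^r+\frac{1-\theta}{1+\theta}(u^r-u^{r-1})$. Query $\hat u^r$.
\State $u^{r+1}\gets\hat u^r-\ell^{-1}\big[\hat u^r-\phi+a_k\big(Q-\mathcal W_k(\sigma(\hat u^r))\big)\hat u^r\big]$.
\EndFor
\State Query $u^S$. Set $W_k=\mathcal W_k(\sigma(u^S))$ and $K_k=a_k(Q-W_k)$.
\State Remove the next $p$ probes, and let their registers $u^S$ be the columns of $Y_k$.
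\State $Y\gets\sqrt{1-\eta}\,Y+\sqrt\eta\,Y_k$.
\State $\psi_\nu\gets g_\nu(K_k)\psi_\nu$ for all $\nu$.
\EndFor
\State Output $v_j=Y_j'/\|Y_j\|$, the normalized $j$th row of the final $Y$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:syn}
Let Assumption \ref{as} hold, with $M$ and the sets $J_i$ otherwise arbitrary.
\begin{itemize}
\item[(i)] Algorithm \ref{alg} uses $O(\eps^{-3/4}\log^4(\bar n/\eps))$ rounds. Its width and its working storage per held index are $\tO(\eps^{-15/4})$. It returns unit vectors of dimension $\lceil32/\eps\rceil$ with
\[
\E[f(V)-f^*]\le\eps\Delta.
\]
\item[(ii)] Run the algorithm successively with $\eps=2^{-1},2^{-2},\dots$, and let $V(t)$ be the latest output after $t$ rounds (any feasible point before the first output). Then
\[
\E[f(V(t))-f^*]=O\big(\Delta\,t^{-4/3}\log^{16/3}(\bar nt)\big).
\]
Moreover, $V(t)'V(t)$ converges almost surely to the set of optimal solutions of \eqref{sdp}.
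\end{itemize}
\end{theorem}

\begin{remark}
The theorem concerns a new algorithm and gives no rate for the iteration of \cite{JZSC}. Its gain is in rounds, and the width has not been optimized. Up to logarithms, the width is below $\sqrt{2n}$ when $\eps\ge n^{-2/15}$. For smaller $\eps$ one can keep any prescribed width by splitting rounds. This preserves almost sure convergence, but the rate is slower, and storage and rank still grow with the accuracy. The total number of products with $M$ is $\tO(\eps^{-9/2})$, which is more than in \cite{LP}.
\end{remark}

\subsection{Distributed asynchronous optimization algorithm}
Algorithm \ref{alg} uses no network-wide operation. The global clock can therefore be removed by a local synchronizer \cite{Aw}. Each message carries its round number. When an agent becomes active, it performs its next round if it has the previous round's messages from all its neighbors. Otherwise it stays idle. This differs from the asynchronous method of \cite{JZSC}, which computes with outdated values.

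\begin{theorem}\label{th:asyn}
Let Assumption \ref{as} hold. Suppose that every agent is active infinitely often and every message is eventually delivered. Then the asynchronous execution produces the same outputs as the synchronous one. In particular, with restarts their Gram matrices converge almost surely to the optimal set of \eqref{sdp}. If every agent is active at least once in any $B$ consecutive time steps and all delays are at most $B$, then the output in Theorem \ref{th:syn}(i) is obtained in time $O(B\eps^{-3/4}\log^4(\bar n/\eps))$.
\end{theorem}

\subsection{Limits on the number of rounds}
In the next theorem, message lengths and local computation are unrestricted.

\begin{theorem}\label{th:low}
\begin{itemize}
\item[(i)] There is an absolute constant $c>0$ with the following property. For every $\eps\le c$ and every integer $n_0\ge1/\eps$, there is a network with $n=\Theta(n_0\eps^{-1/2})$ indices on which every algorithm with at most $c\,\eps^{-1/2}\ln n$ rounds has
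\[
\E[f(V)-f^*]>\eps\sum_{j,l}|M_{jl}|
\]
for some adjacency matrix $M$. This holds even with shared randomness.
\item[(ii)] If the agents know $n$, then for every instance $O(\eps^{-1/2}\log n)$ rounds suffice to obtain $f(V)-f^*\le\eps\sum_{j,l}|M_{jl}|$.
\end{itemize}
\end{theorem}

In (ii), an agent may have to collect the whole matrix and solve SDPs of full size. Its role is to show that any improvement of (i) must use a restriction on messages or computation.

\section{Theoretical analysis}\label{sec:proof}
\subsection{Convergence analysis for synchronous algorithm}
We first justify the transformation. Define
\[
\omega=\max\{\langle Q^{-1},X\rangle:X\succeq0,\ X_{jj}=d_j\text{ for all }j\},\qquad
\mathcal L(W,X)=\sum_j\frac{d_j}{w_j}-\langle Q-W,X\rangle.
\]
By \eqref{Q}, $\Delta\le\omega\le4\Delta$ and $\omega\ge2\Delta-f^*$.

\begin{lemma}\label{lem:tr}
\begin{itemize}
\item[(a)] For $X\succeq0$ we have $\mathcal L(W,X)\ge P(X)$, with equality if $X_{jj}=d_j/w_j^2$ for all $j$.
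\item[(b)] There is $Z\succeq0$ with $\tr Z\le16\Delta$ such that $\mathcal L(W,Z)\ge\omega$ for every $W$.
\item[(c)] Let $Y$ have $n$ rows, and let $v_j$ be unit vectors with $Y_j'=\|Y_j\|v_j$. Then $P(YY')\le\omega$ and
\[
f(V)-f^*\le\omega-P(YY')+\eps\Delta/4.
\]
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Part (a) is the inequality $d_j/w_j+w_jX_{jj}\ge2\sqrt{d_jX_{jj}}$.

For (b), let $X^*$ attain $\omega$ and put $Z=Q^{-1}X^*Q^{-1}$. Then $\tr Z\le16\Delta$, and
\[
\mathcal L(W,Z)-\omega=\langle W^{-1}-2Q^{-1}+Q^{-1}WQ^{-1},X^*\rangle.
\]
The first matrix on the right equals $(W^{-1}-Q^{-1})W(W^{-1}-Q^{-1})\succeq0$.

For (c), put $U=D^{1/2}V'$. Completing the square gives
\[
P(YY')=2\langle U,Y\rangle-\langle Y,QY\rangle\le\langle U,Q^{-1}U\rangle.
\]
The right side is at most $\omega$. By \eqref{Q} it is also at most $2\Delta-f(V)+\eps\Delta/4$. Now use $2\Delta-f^*\le\omega$.
\end{IEEEproof}

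\begin{lemma}\label{lem:poly}
There are polynomials of degree $O(L\sqrt\ell)$ that satisfy \eqref{poly}.
\end{lemma}
\begin{IEEEproof}
If a function is analytic and bounded by $m$ in the Bernstein ellipse with parameter $\rho>1$ of an interval, then its Chebyshev truncation of degree $r$ has error at most $2m\rho^{-r}/(\rho-1)$ on that interval \cite[Thm.~8.2]{Tr}. For $[-\frac12,\ell-1]$, take the ellipse with leftmost point $-\frac34$. Its parameter is at least $1+\ell^{-1/2}$. Inside it $\operatorname{Re}(1+\lambda)\ge\frac14$, so $|(1+\lambda)^{-z_\nu}|\le4e^{\pi L/2}$. Since $\ln(\ell/\tau)=O(L)$, the claim follows.
\end{IEEEproof}

The next lemma provides the regret bound. Its proof follows the complex interpolation idea of \cite{SBT}.

\begin{lemma}\label{lem:GT}
Let $H_1,\dots,H_r$ be real symmetric matrices with $\sum_i\|H_i\|\le TL$, and let $\Pi(z)=e^{zH_r}\cdots e^{zH_1}$. If $\|\Pi(z_\nu)\|\le2\Gamma$ for $\nu=1,\dots,N$, then $\sum_iH_i\preceq LI$.
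\end{lemma}
\begin{IEEEproof}
Put $\Lambda=TL$. We first bound $\Pi$ on the segment $\{1+\iu y:|y|\le L\}$. The $m$th Taylor coefficient of $\Pi$ at $0$ has norm at most $\Lambda^m/m!$. As $N=8\Lambda(L+1)$, the Taylor polynomial of degree $N-1$ differs from $\Pi$ on $|z|\le L+1$ by at most $\sum_{m\ge N}(e/8)^m\le1$.

The $z_\nu$ are the Chebyshev nodes of the segment. On $[-1,1]$, the Lagrange basis polynomial of the Chebyshev node $x_\nu$ is
\[
\frac1N\Big(1+2\sum_{m=1}^{N-1}\cos(m\arccos x_\nu)\cos(m\arccos x)\Big),
\]
which has modulus at most $2$. Interpolating the Taylor polynomial gives $\|\Pi\|\le2N(2\Gamma+1)+1\le10N\Gamma$ on the segment.

Let $u$ be a real unit eigenvector for the largest eigenvalue $\lambda$ of $\sum_iH_i$, and put $\chi(z)=u'\Pi(z)u$. Since $e^{\iu yH_i}$ is unitary, $\ln|\chi(x+\iu y)|\le\Lambda x$ for $x\ge0$. Hence
\[
\ln|\chi(x+\iu y)|\le x\ln(10N\Gamma)+\Lambda\,\frac{\sin(\pi x/2)\cosh(\pi y/2)}{\cosh(\pi L/2)}
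\]
on the boundary of the rectangle $0\le x\le1$, $|y|\le L$. On the horizontal sides this uses $\sin(\pi x/2)\ge x$. The left side is subharmonic and the right side is harmonic, so the inequality also holds inside. Take $y=0$, divide by $x$ and let $x\downarrow0$. Since $\chi(x)=1+\lambda x+O(x^2)$, we obtain
\[
\lambda\le\ln(10N\Gamma)+\pi\Lambda e^{-\pi L/2}\le L,
\]
where the last step is \eqref{L}.
\end{IEEEproof}

We now separate the randomness from the rest of the analysis. Collect all standard Gaussian variables of one probe in a vector $\xi\in\R^{2nNT}$, its \emph{seed}. Every real register is linear in the seed, say $u=U\xi$. The \emph{coefficient matrix} $U$ is the same for all remaining probes, and it is determined by the answers to earlier queries. We write $\Phi,U^r,\hat U^r$ for the coefficient matrices of $\phi,u^r,\hat u^r$. They are used only in the analysis.

\begin{lemma}\label{lem:query}
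With probability at least $1-\eps/8$, every query satisfies
\begin{equation}\label{good}
(1-\delta)\|U_j\|^2\le\sigma_j(u)\le(1+\delta)\|U_j\|^2\qquad\text{for all }j.
\end{equation}
This event is determined by the query answers. The answers are independent of the initial $Y$ and of the seeds of the probes that form $Y_1,\dots,Y_T$.
\end{lemma}
\begin{IEEEproof}
By induction, each answer is a function of the seeds of the batches queried so far. This gives the independence statement. It also shows that, given the earlier answers, the next batch has independent standard Gaussian seeds while $U$ is fixed. Thus $\sigma_j(u)$ is conditionally distributed as $\|U_j\|^2\chi_b^2/b$. Apply $\Pr(|\chi^2_b/b-1|>\delta)\le2e^{-b\delta^2/8}$ to the $n$ indices and the $T(S+1)$ queries.
\end{IEEEproof}

In the next two lemmas we fix answers that satisfy \eqref{good}, so the arguments are deterministic. Put $G_{k,\nu}=g_\nu(K_k)$, $K_0=a_0(Q-W_0)\succeq0$, and
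\begin{equation}\label{mu}
\mu_k=\frac1{NT}\sum_{\nu=1}^N\sum_{l=1}^k\big\|G_{k,\nu}\cdots G_{l,\nu}D^{1/2}\big\|_F^2,\qquad\mu_0=0.
\end{equation}
In iteration $k$, the blocks of $\Phi$ are, up to sign, the real and imaginary parts of $(NT)^{-1/2}G_{k-1,\nu}\cdots G_{l,\nu}D^{1/2}$ for $l\le k$, together with zero blocks. Hence, for every real matrix $R$,
\begin{equation}\label{Phi}
\|R\Phi\|_F^2=\frac1{NT}\sum_{\nu=1}^N\sum_{l=1}^k\big\|RG_{k-1,\nu}\cdots G_{l,\nu}D^{1/2}\big\|_F^2.
\end{equation}
In particular, $\beta_k=\|\Phi\|_F$ satisfies $\beta_k^2=\mu_{k-1}+\Delta/T$.

Let $U^{[k]}$ be the matrix $U^S$ of iteration $k$. Rescale its rows so that row $j$ has squared norm exactly $\sigma_j(u^S)$, and call the result $\tilde U^{[k]}$. By \eqref{good},
\begin{equation}\label{resc}
\|\tilde U^{[k]}-U^{[k]}\|_F\le\delta\min\big\{\|U^{[k]}\|_F,\|\tilde U^{[k]}\|_F\big\}.
\end{equation}

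\begin{lemma}\label{lem:inner}
Suppose $K_{k-1}\succeq-\frac14I$. Then $-\frac12I\preceq K_k\preceq(\ell-1)I$, $\mu_k\le9\beta_k^2$, and
\begin{equation}\label{mass}
\mu_k+2\langle\tilde U^{[k]},K_k\tilde U^{[k]}\rangle\le\Big(1+\frac1{4T}\Big)\beta_k^2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $\beta=\beta_k$ and $\tilde U=\tilde U^{[k]}$.

\emph{Step 1: the inner problem is strongly convex.} For all $\sigma\ge0$ we have $\mathcal W_k(\sigma)\preceq(1-\eta)^{-1/2}W_{k-1}\preceq(1+\eta)W_{k-1}$. The hypothesis says that $a_{k-1}W_{k-1}\preceq a_{k-1}Q+\frac14I$. Since $\eta a_k\le1/160$ and $\eta\le1/320$,
\begin{equation}\label{Wb}
a_k\mathcal W_k(\sigma)\preceq(1+\eta)a_kQ+\frac{1+\eta}{4(1-\eta)}I\preceq a_kQ+\tfrac12I\preceq\ell I.
\end{equation}
Together with $K_k\preceq a_kQ$, this gives the bounds on $K_k$. Consider
\[
F(U)=\tfrac12\|U-\Phi\|_F^2+\frac{a_k}2\langle U,QU\rangle-A_k\sum_jd_j\sqrt{(1-\eta)w_{k-1,j}^{-2}+\eta\|U_j\|^2/d_j}.
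\]
Let $\mathcal W[U]$ denote $\mathcal W_k$ evaluated at the squared row norms of $U$. Then
\[
\nabla F(U)=U-\Phi+a_k(Q-\mathcal W[U])U.
\]
With $w=\mathcal W[U]_{jj}$, the map $U_j\mapsto wU_j$ has Jacobian $wI-(\eta/d_j)w^3U_j'U_j$. This lies between $0$ and $wI$, because $\eta\|U_j\|^2/d_j\le w^{-2}$. By \eqref{Wb}, the Hessian of $F$ lies between $\frac12I$ and $\ell I$ everywhere. Let $U^*$ be the minimizer. From $\nabla F(0)=-\Phi$ we get $\|U^*\|_F\le2\beta$ and $F(0)-F(U^*)\le\beta^2$.

\emph{Step 2: the inner loop minimizes $F$.} On coefficient matrices, the loop is Nesterov's method
\[
U^{r+1}=\hat U^r-\ell^{-1}\big(\nabla F(\hat U^r)+E^r\big).
\]
By \eqref{W} and \eqref{good}, the weights used are within a factor $1\pm\delta$ of the exact ones. Hence \eqref{Wb} gives $\|E^r\|_F\le\delta\ell\|\hat U^r\|_F$. Put
\[
\check U^r=U^{r-1}+\theta^{-1}(U^r-U^{r-1}),\qquad
\mathcal E_r=F(U^r)-F(U^*)+\tfrac14\|\check U^r-U^*\|_F^2.
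\]
For a $\frac12$-strongly convex function with $\ell$-Lipschitz gradient, a step with $E^r=0$ from any pair $(U^r,U^{r-1})$ satisfies $\mathcal E_{r+1}\le(1-\theta)\mathcal E_r$. This is the standard potential inequality for constant momentum \cite[Ch.~4]{AST}.

The error moves $U^{r+1}$ by $\|E^r\|_F/\ell$ and $\check U^{r+1}$ by $\|E^r\|_F/(\theta\ell)$. Also, $\sqrt{F-F(U^*)}$ is $\sqrt{\ell/2}$-Lipschitz, since $\|\nabla F\|_F^2\le2\ell(F-F(U^*))$. The triangle inequality in $\R^2$ therefore gives
\[
\sqrt{\mathcal E_{r+1}}\le(1-\theta/2)\sqrt{\mathcal E_r}+\|E^r\|_F/\sqrt\ell.
\]
We have $\mathcal E_0\le2\beta^2$. As long as $\mathcal E_r\le4\beta^2$, both $U^r$ and $\check U^r$ are within $4\beta$ of $U^*$. These matrices and their convex combination $\hat U^r=(U^r+\theta\check U^r)/(1+\theta)$ then have norm at most $6\beta$. Induction now yields
\[
\sqrt{\mathcal E_r}\le\big(\sqrt2\,e^{-\theta r/2}+17\delta\ell\big)\beta\le2\beta\qquad(0\le r\le S).
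\]
Thus $\sqrt{\mathcal E_S}\le18\delta\ell\beta$ and $\|\nabla F(U^S)\|_F\le26\delta\ell^{3/2}\beta$. By \eqref{resc}, passing to $\tilde U$ changes the gradient by at most $6\delta\ell\beta$. Since $\mathcal W[\tilde U]=W_k$,
\begin{equation}\label{res}
\|(I+K_k)\tilde U-\Phi\|_F=\|\nabla F(\tilde U)\|_F\le\gamma\beta,\qquad\gamma=32\delta\ell^{3/2}=\frac1{100T}.
\end{equation}

\emph{Step 3: the change of $\mu$.} Let $R=(I+K_k)^{-1}$, so that $\|R\|\le2$. Because $\operatorname{Re}z_\nu=1$, the matrix $R^{z_\nu}$ is a unitary matrix times $R$. By \eqref{poly}, $\|G_{k,\nu}-R^{z_\nu}\|\le\tau\le\gamma$. So \eqref{mu} and \eqref{Phi} give
\[
\sqrt{\mu_k}\le\|R\Phi\|_F+\gamma\beta\le3\beta.
\]
By \eqref{res}, $\|R\Phi-\tilde U\|_F\le2\gamma\beta$. Hence $\|\tilde U\|_F\le3\beta$ and $\sqrt{\mu_k}\le\|\tilde U\|_F+3\gamma\beta$. Moreover,
\[
\|\tilde U\|_F^2+2\langle\tilde U,K_k\tilde U\rangle\le\|(I+K_k)\tilde U\|_F^2\le(1+\gamma)^2\beta^2.
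\]
The left side of \eqref{mass} is therefore at most $(1+20\gamma+10\gamma^2)\beta^2\le(1+25\gamma)\beta^2$.
\end{IEEEproof}

Define
\[
\tilde X_0=16D,\qquad\tilde X_k=(1-\eta)\tilde X_{k-1}+\eta\tilde U^{[k]}(\tilde U^{[k]})',\qquad e_k=\omega-P(\tilde X_k).
\]
By \eqref{W}, $(\tilde X_k)_{jj}=d_j/w_{k,j}^2$. By Lemma \ref{lem:tr}(c), $e_k\ge0$. Also $e_0\le4\Delta-8\Delta+16\Delta=12\Delta$.

The following induction uses Lemma \ref{lem:GT} twice. Over the whole past it bounds the error. Over a short window it keeps the next inner problem convex.

\begin{lemma}\label{lem:main}
For $0\le k\le T$,
\[
K_k\succeq-\tfrac14I\qquad\text{and}\qquad2A_ke_k+\mu_k\le100L\Delta.
\]
\end{lemma}
\begin{IEEEproof}
Both claims hold for $k=0$. Suppose they hold up to $k-1$. Then Lemma \ref{lem:inner} applies to iterations $1,\dots,k$. For each such iteration $i$ we have $\beta_i^2\le101L\Delta$ and $\mu_i\le909L\Delta$.

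\emph{Step 1: sums of slack matrices.} We claim that
\begin{equation}\label{win}
\sum_{i=l}^kK_i\succeq-LI\qquad(1\le l\le k).
\end{equation}
Put $H_i=-\ln(I+K_i)$. Then $H_i\succeq-K_i$ and $\|H_i\|\le\ln\ell\le L$. Fix $\nu$, and for $1\le l\le m\le k$ write
\[
\Pi_{m,l}=e^{z_\nu H_m}\cdots e^{z_\nu H_l},\qquad\tilde\Pi_{m,l}=G_{m,\nu}\cdots G_{l,\nu}.
\]
By \eqref{mu}, $\|\tilde\Pi_{m,l}\|^2\le NT\mu_m/\min_jd_j\le\Gamma^2$. Telescoping gives
\[
\Pi_{m,l}-\tilde\Pi_{m,l}=\sum_{i=l}^m\Pi_{m,i+1}\big(e^{z_\nu H_i}-G_{i,\nu}\big)\tilde\Pi_{i-1,l}.
\]
Let $\Gamma_1$ be the largest norm of the $\Pi_{m,l}$, empty products included. By \eqref{poly}, $\Gamma_1\le\Gamma+T\tau\Gamma\Gamma_1=\Gamma+\Gamma_1/100$. Thus $\Gamma_1\le2\Gamma$. This holds for every $\nu$, so Lemma \ref{lem:GT} gives $\sum_{i=l}^kH_i\preceq LI$. This implies \eqref{win}.

\emph{Step 2: the error bound.} The function $\mathcal L$ is affine in its second argument. By Lemma \ref{lem:tr}(a) and (b),
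\begin{align*}
P(\tilde X_i)&=(1-\eta)\mathcal L(W_i,\tilde X_{i-1})+\eta\,\mathcal L\big(W_i,\tilde U^{[i]}(\tilde U^{[i]})'\big)\\
&\ge(1-\eta)P(\tilde X_{i-1})+\eta\omega-\eta\big\langle Q-W_i,\tilde U^{[i]}(\tilde U^{[i]})'-Z\big\rangle.
\end{align*}
Multiply by $2A_i$ and apply \eqref{mass}. This gives
\[
2A_ie_i+\mu_i\le2A_{i-1}e_{i-1}+\mu_{i-1}+\frac\Delta T+\frac{\beta_i^2}{4T}-2\langle K_i,Z\rangle.
\]
Sum over $i\le k$, and use \eqref{win} with $l=1$ and $\tr Z\le16\Delta$. We obtain
\[
2A_ke_k+\mu_k\le24\Delta+\Delta+26L\Delta+32L\Delta\le100L\Delta.
\]

\emph{Step 3: the newest slack matrix.} Put $\zeta=16L\eta=\sqrt\eps/20$, so that $\zeta a_k\le1/10$. By \eqref{W}, $W_{i-1}\succeq(1-\eta)W_i$. Hence, for $\max\{0,k-16L\}\le i\le k$,
\[
W_i\succeq(1-\zeta)W_k,\qquad a_i\ge(1-\zeta)a_k.
\]
If $k\ge16L$, apply \eqref{win} to the last $16L$ iterations. Their weights $a_i$ sum to at least $16L(1-\zeta)a_k$, so
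\[
(1-\zeta)W_k\preceq Q+\frac1{16(1-\zeta)a_k}I.
\]
If $k<16L$, the same inequality follows from $(1-\zeta)W_k\preceq W_0\preceq Q$. In both cases, using $Q\preceq I$,
\[
-K_k\preceq\Big(\frac{\zeta a_k}{1-\zeta}+\frac1{16(1-\zeta)^2}\Big)I\preceq\tfrac14I.
\]
This completes the induction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:syn}]
\emph{Resources.} An outer iteration needs one round to share the noise and $S+O(L\sqrt\ell)=O(L\eps^{-1/4})$ successive multiplications by $Q$. All probes and all $\nu$ are processed in the same rounds, and the other operations are local. Since $q=O(L)$ and $T=O(L^2\eps^{-1/2})$, there are $O(L^4\eps^{-3/4})$ rounds. We have $b=\tO(\eps^{-5/2})$, so there are $\tO(\eps^{-13/4})$ probes. Each carries $O(N)=\tO(\eps^{-1/2})$ reals per index. This gives the width and the storage.

\emph{Accuracy.} Condition on query answers that satisfy \eqref{good}. Lemma \ref{lem:main} gives $e_T\le50L\Delta/A_T\le\eps\Delta/4$. In particular,
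\[
0\le P(\tilde X_T)\le2\sqrt{\Delta\tr\tilde X_T}-\tfrac14\tr\tilde X_T,
\]
so $\tr\tilde X_T\le64\Delta$.

Define $X_T$ like $\tilde X_T$, with $U^{[k]}$ in place of $\tilde U^{[k]}$. Concatenating the weighted matrices $4D^{1/2},U^{[1]},\dots,U^{[T]}$ gives a factor of $X_T$, and likewise for $\tilde X_T$. By \eqref{resc}, these two factors differ by at most $8\delta\sqrt\Delta$ in Frobenius norm. The two terms of $P$ thus change by at most $16\delta\Delta$ and $192\delta\Delta$. Since $\delta\le\eps/3200$,
\[
\omega-P(X_T)\le3\eps\Delta/8.
\]

By Lemma \ref{lem:query}, the columns of the final $Y$ are conditionally independent with law $\mathcal N(0,X_T)$. Its rows are nonzero almost surely. Let $\kappa$ be the mean norm of a standard Gaussian vector in $\R^p$. The Gaussian Poincar\'e inequality gives $p-1\le\kappa^2\le p$. For $\bar Y=(\kappa/p)Y$, the conditional mean of $P(\bar Y\bar Y')$ equals $(\kappa^2/p)P(X_T)$. Apply Lemma \ref{lem:tr}(c) to $\bar Y$, which has the same normalized rows as $Y$. The conditional mean of $f(V)-f^*$ is at most
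\[
\frac\omega p+\frac{3\eps\Delta}8+\frac{\eps\Delta}4\le\frac{3\eps\Delta}4.
\]
Finally, \eqref{good} fails with probability at most $\eps/8$, and $0\le f(V)-f^*\le2\Delta$ always holds. This proves (i).

\emph{Restarts.} Let $V^{(i)}$ be the output for $\eps=2^{-i}$. It is available after $O(2^{3i/4}\log^4(2^i\bar n))$ rounds in total. If run $i$ is the last one completed by round $t$, then
\[
2^{i/2}\le t=O\big(2^{3i/4}\log^4(2^i\bar n)\big).
\]
Hence $2^{-i}=O(t^{-4/3}\log^{16/3}(\bar nt))$. Before the first output, the stated rate follows from the bound $2\Delta$.

By (i), the non-negative errors $f(V^{(i)})-f^*$ have summable expectations, so they tend to zero almost surely. The feasible set of \eqref{sdp} is compact. Therefore the distance from the Gram matrices to the optimal set also tends to zero.
\end{IEEEproof}

\subsection{Convergence analysis for asynchronous algorithm}
\begin{IEEEproof}[Proof of Theorem \ref{th:asyn}]
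Use the same Gaussian variables in both executions. Suppose that every agent has sent its messages of round $r$, and that they equal the synchronous ones. All of them are eventually delivered, and every agent is active afterwards. So every agent performs round $r+1$, with the same inputs as in the synchronous execution. Induction on $r$ shows that the outputs coincide.

Under the bound $B$, delivery takes at most $B$ steps and the next activation at most $B$ more. Hence round $r$ is completed everywhere by time $O(Br)$, and Theorem \ref{th:syn} applies.
\end{IEEEproof}

\subsection{Analysis for unrestricted messages}
The lower bound adapts the classical indistinguishability argument on graphs of large girth \cite{Li}. Subdivided graphs were used in a similar way for integer programs in \cite{CL}. The upper bound uses a smooth partition of unity, as in IMS localization \cite{Si}.

\begin{IEEEproof}[Proof of Theorem \ref{th:low}]
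(i) For all large $n_0$ there is a graph $\mathcal G_0$ with $n_0$ vertices, $m_0=100n_0$ edges and girth $\Omega(\log n_0)$. It is obtained by deleting edges from a random graph, including one from each short cycle \cite{Er}. Orient its edges, and let $h=\lfloor1/(2\sqrt\eps)\rfloor\ge3$.

Given signs $s_e\in\{\pm1\}$, replace each edge $e=(x,y)$ by a path $x,e_1,\dots,e_{h-1}$ on new vertices. Join $y$ to either $e_{h-1}$ or $e_{h-2}$, so that the resulting path from $x$ to $y$ has even length exactly when $s_e=1$. Let $M$ be the adjacency matrix of this graph. Then $n=n_0+(h-1)m_0$, and $\Delta=\sum_{j,l}M_{jl}=2hm_0$ does not depend on $s$. Each possible edge is assigned to its own agent, which holds its two endpoints. Thus the network does not depend on $s$ either.

Let $\Xi_e$ be the sum of $\|v_j+v_l\|^2$ over the $h$ edges $\{j,l\}$ that replace $e$. Then $f(V)+\Delta=\sum_e\Xi_e$. An alternating sum along the path and the Cauchy--Schwarz inequality give $\Xi_e\ge\|v_x-s_ev_y\|^2/h$.

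First let the signs be independent and uniform. The sub-Gaussian maximal inequality gives
\[
\E\max_{\alpha,\tilde\alpha\in\{\pm1\}^{n_0}}\sum_{e=(x,y)}s_e\alpha_x\tilde\alpha_y\le\sqrt{4m_0n_0\ln2}\le m_0/6.
\]
By Grothendieck's inequality, replacing the signs $\alpha_x,\tilde\alpha_y$ by unit vectors increases this maximum by a factor of at most $2$ \cite{Kr}. Hence every algorithm has
\begin{equation}\label{lb}
\sum_e\E\,\Xi_e\ge\frac2h\Big(m_0-\frac{m_0}3\Big)=\frac{2\Delta}{3h^2}>\eps\Delta.
\end{equation}

Now let $s_e=\alpha_x\alpha_y$ with $\alpha$ uniform. The resulting graph is bipartite, so $f^*=-\Delta$. After $t$ rounds, $\Xi_e$ depends only on the randomness of the algorithm and on the signs within distance $O(1+t/h)$ of $e$ in $\mathcal G_0$. Since $\ln n=O(\ln n_0)$, these edges form a forest if $t\le c\,\eps^{-1/2}\ln n$ and $c$ is small. On a forest, the signs are independent and uniform under both distributions. So \eqref{lb} also holds for the bipartite distribution, where its left side equals $\E[f(V)-f^*]$. Some instance in the support has at least this expected error.

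(ii) Let $\operatorname{dist}$ be the distance in the graph whose edges are the pairs with $M_{jl}\ne0$. Put $\gamma=\sqrt{\eps/72}$. For each index $j$, define vectors $\varphi(j),\chi(j)\in\R^n$ by
\[
\varphi_x(j)=\max\{e^{-\gamma\operatorname{dist}(x,j)}-1/n,\,0\},\qquad\chi(j)=\varphi(j)/\|\varphi(j)\|.
\]
We have $\|\varphi(j)\|\ge\frac12$. For adjacent $j,l$,
\[
|\varphi_x(j)-\varphi_x(l)|\le2\gamma\big(\varphi_x(j)+1/n\big).
\]
Hence $\|\varphi(j)-\varphi(l)\|\le6\gamma\|\varphi(j)\|$ and $\|\chi(j)-\chi(l)\|\le12\gamma$. It follows that $0\le1-\chi(j)'\chi(l)\le\eps$.

For each $x$, choose by a fixed rule unit vectors $v_j^x$ that minimize
\[
\sum_{j,l}M_{jl}\chi_x(j)\chi_x(l)\,(v^x_j)'v^x_l.
\]
Let $v_j=\bigoplus_x\chi_x(j)v_j^x$, which is a unit vector. Since $\chi_x(j)=0$ when $\operatorname{dist}(x,j)\ge\gamma^{-1}\ln n$, the vector $v_j$ is determined by the data within distance $O(\gamma^{-1}\ln n)$ of $j$. The holders of $j$ can collect these data in $O(\eps^{-1/2}\log n)$ rounds. Comparing each local minimum with an optimal solution $X^{\rm opt}$ of \eqref{sdp} gives
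\[
f(V)\le\sum_{j,l}M_{jl}X^{\rm opt}_{jl}\,\chi(j)'\chi(l)\le f^*+\eps\sum_{j,l}|M_{jl}|,
\]
as required.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}
Diagonally constrained SDPs can be solved over any network, and for any cost matrix, in $\tO(\eps^{-3/4})$ rounds of width polynomial in $\log\bar n$ and $1/\eps$. The resulting synchronous and asynchronous algorithms converge almost surely to global optima. The saving comes from products of complex powers of resolvents, which are updated one factor at a time and still control sums of dual slack matrices.

The results are theoretical, and the constants have not been tuned or tested numerically. For short messages, the optimal exponent of $1/\eps$ lies between $1/2$ and $3/4$, and we have not determined it. It also remains open whether the same number of rounds can be achieved with width comparable to the output rank $O(1/\eps)$.

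\begin{thebibliography}{99}
\bibitem{GW} M. X. Goemans and D. P. Williamson, ``Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming,'' \emph{J. ACM}, vol. 42, 1995.
\bibitem{BM} S. Burer and R. D. C. Monteiro, ``A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization,'' \emph{Math. Program.}, vol. 95, 2003.
\bibitem{WCK} P.-W. Wang, W.-C. Chang, and J. Z. Kolter, ``The Mixing method: low-rank coordinate descent for semidefinite programming with diagonal constraints,'' arXiv:1706.00476.
\bibitem{JZSC} X. Jiang, X. Zeng, J. Sun, and J. Chen, ``Distributed synchronous and asynchronous algorithms for semi-definite programming with diagonal constraints,'' arXiv:2104.00360.
\bibitem{BVB} N. Boumal, V. Voroninski, and A. S. Bandeira, ``Deterministic guarantees for Burer--Monteiro factorizations of smooth semidefinite programs,'' arXiv:1804.02008.
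\bibitem{OSV} L. O'Carroll, V. Srinivas, and A. Vijayaraghavan, ``The Burer--Monteiro SDP method can fail even above the Barvinok--Pataki bound,'' arXiv:2211.12389.
\bibitem{LLGY} H. Li, H. Liu, D. Ge, and Y. Ye, ``A curvature-aware rank-adaptive distributed augmented-Lagrangian solver for large-scale SDPs,'' arXiv:2607.17933.
\bibitem{Wu} H. Wu, ``Simple cuts, simple landscape: Dimension-free rank bounds for Burer--Monteiro factorizations via rank-width,'' arXiv:2610.40872.
\bibitem{MMMO} S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, ``Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality,'' in \emph{Proc. COLT}, 2017.
\bibitem{EOPV} M. A. Erdogdu, A. Ozdaglar, P. A. Parrilo, and N. D. Vanli, ``Convergence rate of block-coordinate maximization Burer--Monteiro method for solving large SDPs,'' \emph{Math. Program.}, vol. 195, 2022.
\bibitem{AK} S. Arora and S. Kale, ``A combinatorial, primal-dual approach to semidefinite programs,'' in \emph{Proc. STOC}, 2007.
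\bibitem{LP} Y. T. Lee and S. Padmanabhan, ``An $\tO(m/\eps^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints,'' arXiv:1903.01859.
\bibitem{CDST} Y. Carmon, J. C. Duchi, A. Sidford, and K. Tian, ``A rank-1 sketch for matrix multiplicative weights,'' arXiv:1903.02675.
\bibitem{YTFUC} A. Yurtsever, J. A. Tropp, O. Fercoq, M. Udell, and V. Cevher, ``Scalable semidefinite programming,'' arXiv:1912.02949.
\bibitem{Nes07} Y. Nesterov, ``Smoothing technique and its applications in semidefinite optimization,'' \emph{Math. Program.}, vol. 110, 2007.
\bibitem{JT} A. Jambulapati and K. Tian, ``Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{SBT} D. Sutter, M. Berta, and M. Tomamichel, ``Multivariate trace inequalities,'' \emph{Commun. Math. Phys.}, vol. 352, 2017.
\bibitem{Nes11} Y. Nesterov, ``Barrier subgradient method,'' \emph{Math. Program.}, vol. 127, 2011.
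\bibitem{PGS} C. B. Pham, W. Griggs, and J. Saunderson, ``A scalable Frank--Wolfe-based algorithm for the Max-Cut SDP,'' in \emph{Proc. ICML}, 2023.
\bibitem{WA} J.-K. Wang and J. Abernethy, ``Acceleration through optimistic no-regret dynamics,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{HW} M. Herbster and M. K. Warmuth, ``Tracking the best expert,'' \emph{Mach. Learn.}, vol. 32, 1998.
\bibitem{BJWY} O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev, ``A framework for adversarially robust streaming algorithms,'' in \emph{Proc. PODS}, 2020.
\bibitem{BOV} J. Bri\"et, F. M. de Oliveira Filho, and F. Vallentin, ``The positive semidefinite Grothendieck problem with rank constraint,'' in \emph{Proc. ICALP}, 2010.
\bibitem{Aw} B. Awerbuch, ``Complexity of network synchronization,'' \emph{J. ACM}, vol. 32, 1985.
\bibitem{Tr} L. N. Trefethen, \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
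\bibitem{AST} A. d'Aspremont, D. Scieur, and A. Taylor, ``Acceleration methods,'' \emph{Found. Trends Optim.}, vol. 5, 2021.
\bibitem{Li} N. Linial, ``Locality in distributed graph algorithms,'' \emph{SIAM J. Comput.}, vol. 21, 1992.
\bibitem{CL} Y.-J. Chang and Z. Li, ``The complexity of distributed approximation of packing and covering integer linear programs,'' in \emph{Proc. PODC}, 2023.
\bibitem{Si} B. Simon, ``Semiclassical analysis of low lying eigenvalues. I,'' \emph{Ann. Inst. H. Poincar\'e Sect. A}, vol. 38, 1983.
\bibitem{Er} P. Erd\H os, ``Graph theory and probability,'' \emph{Canad. J. Math.}, vol. 11, 1959.
\bibitem{Kr} J.-L. Krivine, ``Constantes de Grothendieck et fonctions de type positif sur les sph\`eres,'' \emph{Adv. Math.}, vol. 31, 1979.
\end{thebibliography}
\end{document}
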